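# Strong Solutions of Generalized Vector Equilibrium Problems for Averages of Connected-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an upper semicontinuous mapping with compact connected values, and let $T_k=(T+\dots+T)/k$ be the average of $k$ copies of $T$. We consider generalized vector equilibrium problems for $T_k$ under the usual convexity, semicontinuity and coercivity conditions on the trifunction. For $n\ge2$, we prove that all such problems on convex sets of dimension at most $n$ have strong solutions if and only if $k$ does not divide $\operatorname{lcm}(1,\dots,n-1)$. When the values of $T$ lie in an $n$-dimensional space, the domain may have any dimension, and both these $k$ and all $k\ge n^2$ suffice. We deduce a Kakutani theorem for connected values. We also obtain exact competitive equilibria in all sufficiently large finite replicas of an exchange economy with continuous strictly increasing utilities, positive endowments and connected demand sets.

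**Key words:** Generalized vector equilibrium problems, Strong solutions, Connected values, Minkowski averages, Fixed points, Replica economies

## 1. Introduction

Throughout, $X$, $Y$ and $\mathcal Z$ are real Hausdorff topological vector spaces, and $C\ne\mathcal Z$ is a closed convex cone in $\mathcal Z$ with nonempty interior $\operatorname{Int}C$. Suppose we are given a convex set $K\subset X$, a set $D\subset Y$, a multi-valued mapping $T:K\to2^D$ and a trifunction $f:K\times D\times K\to\mathcal Z$. A point $\hat x\in K$ is a *strong solution* of the generalized vector equilibrium problem $(f,T)$ if there is a $\hat y\in T(\hat x)$ with
$$f(\hat x,\hat y,u)\notin-\operatorname{Int}C\quad\text{for all }u\in K.$$
It is a *weak solution* if $\hat y$ is allowed to vary with $u$. The choice $f(x,y,u)=\langle y,u-x\rangle$ gives the generalized vector variational inequality.

Chiang, Chadli and Yao (2004) obtained strong solutions for mappings with convex values from the KKM theorem of Shioji (1991). Their Lemma 3.2 gives weak solutions on polytopes with no condition on the shape of the values. This raises the question of how much convexity a strong solution needs. The underlying fixed point theory extends to acyclic values (Eilenberg and Montgomery, 1946) and to compositions of such mappings (see Górniewicz, 2006). For connected values it fails already in the plane (O'Neill, 1957).

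The classical remedy for nonconvexity is averaging. For an integer $k\ge1$, put
$$T_k(x)=\Big\{\frac{y_1+\dots+y_k}{k}:\ y_1,\dots,y_k\in T(x)\Big\}.$$
This is the mean response of $k$ identical agents, each of whom chooses a point of $T(x)$. In finite dimensions the Shapley–Folkman lemma makes $T_k(x)$ nearly convex, and this leads to approximate solutions (Starr, 1969). Exact solutions are known for a continuum of agents (Aumann, 1966).

We show that connected values already give exact strong solutions for finite $k$, and we determine for which $k$. Write
$$L_n=\operatorname{lcm}(1,2,\dots,n-1),\qquad L_1=1.$$
Consider upper semicontinuous mappings with compact connected values, and trifunctions satisfying conditions of the kind used by Chiang et al. (2004). For $n\ge2$, our main result is the following.

> *All the problems $(f,T_k)$ with $\dim K\le n$ have strong solutions if and only if $k$ does not divide $L_n$.*

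Thus each dimension has finitely many exceptional $k$, and the answer is not monotone in $k$. In dimension four, the values $k=4$, $k=5$ and $k\ge7$ always suffice, while $k=6$ does not.

The existence statement also holds for $K$ of any dimension when $\dim Y\le n$, and in that case every $k\ge n^2$ suffices as well. In particular, let $T$ be an upper semicontinuous self-mapping of a compact convex set in $\mathbb R^n$ with compact connected values. If $k\nmid L_n$ or $k\ge n^2$, then some point $x$ is the arithmetic mean of $k$ points of $T(x)$.

The closest earlier results that we know concern a single set rather than a mapping. Dobbins (2015) proved that every point of a $kq$-dimensional polytope is the mean of $k$ points of its $q$-skeleton; see also Blagojević, Frick and Ziegler (2019). The prime case, from which he derives the rest, is a special case of our theorem (Example 4.1). Seymour and Zaslavsky (1984) and Kane (2015) constructed equal-weight quadrature formulas on path-connected spaces, and our bound $n^2$ uses Kane's theorem.

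Two of our methods come from topological combinatorics. The use of elementary abelian groups, joins and Euler classes is taken from work on the topological Tverberg theorem (Özaydin, 1987; Volovikov, 1996; Sarkaria, 2000). Obstructions that vanish because certain integers are coprime occur in Özaydin (1987) and, with binomial coefficients, in Blagojević and Ziegler (2014).

Section 2 collects the tools that we need. The existence theorems are proved in Section 3. In Section 4 we construct a problem without strong solutions for every divisor of $L_n$. Section 5 treats exchange economies.

We write $\operatorname{co}(A)$ for the convex hull of $A$, $\operatorname{Gr}(T)$ for the graph of $T$, and $[n]$ for $\{1,\dots,n\}$. The dimension of a convex set is that of its affine hull.

## 2. Preliminaries

Upper semicontinuous mappings are always understood to have nonempty compact values. If $T$ is upper semicontinuous and $L\subset K$ is compact, then $\operatorname{Gr}(T|_L)$ is compact (Berge, 1963). Hence so is $\{(x,y_1,\dots,y_k):x\in L,\ y_j\in T(x)\}$, and so is its continuous image $\operatorname{Gr}(T_k|_L)$. Repeating points shows that
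$$T_m(x)\subset T_k(x)\quad\text{if }m\text{ divides }k.\tag{1}$$
A function $\varphi$ with values in $\mathcal Z$ is *$C$-upper semicontinuous* if $\varphi^{-1}(z-\operatorname{Int}C)$ is open for each $z\in\mathcal Z$.

All compact spaces are Hausdorff, and a *continuum* is a nonempty compact connected space. We use Čech cohomology. Unless otherwise stated, the coefficients are $\mathbb Z_p$ for a fixed prime $p$.

For $q\in\{1,2,\dots,\infty\}$, a nonempty compact space $F$ is *acyclic below $q$* if $\tilde H^i(F)=0$ for all $i<q$. For $q=1$ this says that $F$ is connected, and for $q=\infty$ that $F$ is acyclic. The Mayer–Vietoris sequence and the Künneth formula give, for the join of two nonempty compact spaces,
$$\tilde H^i(F*F')\cong\bigoplus_{j+j'=i-1}\tilde H^j(F)\otimes\tilde H^{j'}(F').$$
So if $F$ is acyclic below $q$, the join of $m$ copies of $F$ is acyclic below $mq+m-1$.

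**THEOREM 2.1. (Vietoris–Begle)** *Let $\pi:\Gamma\to B$ be a continuous map of compact spaces whose fibres are all acyclic below $q$, and let $B_0\subset B$ be closed. Then $\pi^*:H^i(B,B_0)\to H^i(\Gamma,\pi^{-1}B_0)$ is bijective for $i<q$ and injective for $i=q$.*

The absolute case is Theorem 6.9.15 of Spanier (1966), and the relative case follows by the five lemma. The next fact is standard.

**PROPOSITION 2.2.** *Let $S_1$, $S_2$ and $N$ be closed subsets of a compact space $S$. Let $\alpha\in H^i(S,S_1)$ and $\beta\in H^j(S,S_2)$ satisfy $\alpha\smile\beta\ne0$. Suppose that $\beta$ restricts to zero on $(V,V\cap S_2)$ for every closed set $V$ disjoint from $N$. Then the restriction of $\alpha$ to $(N,N\cap S_1)$ is nonzero.*

*Proof.* Suppose not. By continuity of Čech cohomology, $\alpha$ vanishes on $(N',N'\cap S_1)$ for some closed neighborhood $N'$ of $N$. Put $V=S\setminus\operatorname{Int}N'$. By excision and exactness, $\alpha$ lifts to $H^i(S,S_1\cup N')$ and $\beta$ lifts to $H^j(S,S_2\cup V)$. Their product then lifts to $H^{i+j}(S,S)=0$, a contradiction. □

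Let $Q$ be a closed ball in $\mathbb R^d$, $d\ge1$, and let $\omega_Q$ generate $H^d(Q,\partial Q)$. A continuous map $h:B\to Q$ on a compact space is *essential* if $h^*\omega_Q\ne0$ in $H^d(B,h^{-1}\partial Q)$. Part (ii) below is a known parametrized form of Brouwer's theorem (cf. Dold, 1974).

**PROPOSITION 2.3.**

(i) *If $h:B\to Q$ is essential and $s:B\to Q$ is continuous, then $s(b)=h(b)$ for some $b\in B$.*

(ii) *Let $P$ be a closed Euclidean ball of positive dimension, and let $g:P\times Q\to\operatorname{Int}P$ be continuous. Then the projection of $B=\{(x,a):x=g(x,a)\}$ to $Q$ is essential.*

*Proof.* (i) Otherwise, let $h'(b)$ be the point at which the ray from $s(b)$ through $h(b)$ leaves $Q$. Then $h'$ maps $B$ into $\partial Q$, and the linear homotopy from $h$ to $h'$ is stationary on $h^{-1}\partial Q$. Hence $h^*\omega_Q=0$.

(ii) We may take $P$ to be the unit ball. Put $v(x,a)=x-g(x,a)$, and choose $\varepsilon>0$ with $|v|\ge\varepsilon$ on $\partial P\times Q$. Then $v'=v/\max(\varepsilon,|v|)$ maps $(P\times Q,\partial P\times Q)$ to $(P,\partial P)$, with degree one on each slice $P\times\{a\}$. Thus $\beta=(v')^*\omega_P$ is the pullback of $\omega_P$ under the first projection. If $\alpha$ is the pullback of $\omega_Q$ under the second projection, then $\alpha\smile\beta\ne0$.

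On a closed set disjoint from $B$, the map $v'$ omits $0$ and deforms radially into $\partial P$. So $\beta$ vanishes there, and Proposition 2.2 applies. □

For a continuum $F\subset\mathbb R^d$, let $\mathcal C(F)$ be the compact space of its subcontinua with the Hausdorff metric.

**THEOREM 2.4. (Segal, 1959)** *The space $\mathcal C(F)$ is acyclic.*

Indeed, $F$ is the intersection of a decreasing sequence of compact connected polyhedra $F_j$, and $\mathcal C(F)=\bigcap_j\mathcal C(F_j)$. Each $\mathcal C(F_j)$ is contracted by enlarging a set to its closed $t$-neighborhood in the path metric of $F_j$. Continuity of Čech cohomology gives the assertion.

The next result is Theorem 4 of Kane (2015), applied to the linear functions on $U$ and a probability measure on $U$ with mean zero.

**THEOREM 2.5. (Kane)** *Let $U\subset\mathbb R^r$, $r\ge1$, be bounded, open and connected, with $0\in\operatorname{co}(U)$. Suppose that $\sup_U\lambda\le\kappa\sup_U(-\lambda)$ for every linear function $\lambda$. Then for every integer $k>(r-1)(\kappa+1)$ there are $k$ points of $U$, not necessarily distinct, with sum zero.*

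Finally, we recall Hopf's extension theorem (see Spanier, 1966, Section 8.1).

**THEOREM 2.6. (Hopf)** *Let $n\ge2$, and let $(R,R_0)$ be a finite CW pair with $\dim R\le n$. A continuous map $\varphi:R_0\to S^{n-1}$ extends over $R$ if and only if $\delta\varphi^*:H^{n-1}(S^{n-1};\mathbb Z)\to H^n(R,R_0;\mathbb Z)$ is zero.*

## 3. Existence Results

Let $T:K\to2^Y$ be upper semicontinuous, and let $k\ge1$. We work under either of the following hypotheses.

**(A)** There are a prime $p$, a power $m=p^a$ ($a\ge0$) dividing $k$, and $q\in\{1,2,\dots,\infty\}$ such that every $T(x)$ is acyclic below $q$ over $\mathbb Z_p$ and
$$\min\{\dim K,\dim Y\}\le mq.$$
For $q=\infty$ the dimensions are unrestricted.

**(B)** Every $T(x)$ is connected, $Y$ is finite-dimensional, and $k\ge(\dim Y)^2$.

An integer divides $L_n$ exactly when all its prime power divisors greater than $1$ are smaller than $n$. Therefore (A) holds, with $q=1$, whenever
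$$\text{every }T(x)\text{ is connected},\qquad\min\{\dim K,\dim Y\}\le n,\qquad k\nmid L_n.\tag{2}$$

**THEOREM 3.1.** *Let $K\subset X$ be nonempty and convex. Let $T:K\to2^Y$ be upper semicontinuous and satisfy* (A) *or* (B). *Let $T_k(K)\subset D\subset Y$, and suppose that $f:K\times D\times K\to\mathcal Z$ has the following properties.*

(i) *$x\notin\operatorname{co}\{u\in K:f(x,y,u)\in-\operatorname{Int}C\}$ for every $(x,y)\in\operatorname{Gr}(T_k)$.*

(ii) *For each $u\in K$ and each nonempty finite $E\subset K$, the function $f(\cdot,\cdot,u)$ is $C$-upper semicontinuous on $\operatorname{co}(E)\times D$.*

(iii) *If $u\in K$, $(x_\nu,y_\nu)\to(x,y)$ in $K\times D$, and $f(x_\nu,y_\nu,v)\notin-\operatorname{Int}C$ for all $\nu$ and all $v\in\operatorname{co}\{x,u\}$, then $f(x,y,u)\notin-\operatorname{Int}C$.*

(iv) *There are a nonempty compact set $K_0\subset K$ and a nonempty compact convex set $K_1\subset K$ such that, whenever $x\in K\setminus K_0$ and $y\in T_k(x)$, some $u\in K_1$ satisfies $f(x,y,u)\in-\operatorname{Int}C$.*

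*Then there are $\hat x\in K$ and $\hat y_1,\dots,\hat y_k\in T(\hat x)$ such that*
$$f\Big(\hat x,\frac{\hat y_1+\dots+\hat y_k}{k},u\Big)\notin-\operatorname{Int}C\quad\text{for all }u\in K.$$

**REMARK 3.1.** Condition (i) holds if $f(x,y,x)\notin-\operatorname{Int}C$ on $\operatorname{Gr}(T_k)$ and each $f(\cdot,y,\cdot)$ is $C$-quasiconvex-like or vector $0$-diagonally convex. Condition (iii) holds for the topologically pseudomonotone trifunctions of class (SPM). For these notions and facts, see Chiang et al. (2004, Proposition 2.3 and Lemma 4.1). Compact convex sets are acyclic, so the case $k=1$, $q=\infty$ contains Theorems 3.1 and 4.1 of that paper. If $K$ is compact and $f$ is continuous, then (ii)–(iv) are automatic.

Theorem 3.1 rests on the following fixed point theorem.

**THEOREM 3.2.** *Let $K$ be a nonempty compact convex set of finite dimension. Let $T:K\to2^Y$ be upper semicontinuous and satisfy* (A) *or* (B). *Then for every continuous $g:\operatorname{Gr}(T_k)\to K$ there is a pair $(x,y)\in\operatorname{Gr}(T_k)$ with $x=g(x,y)$.*

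We need one lemma for each hypothesis. For a map $\pi:\Gamma\to B$, let
$$\Gamma^{[m]}=\{(\gamma_1,\dots,\gamma_m)\in\Gamma^m:\pi(\gamma_1)=\dots=\pi(\gamma_m)\},$$
and denote its projection to $B$ by $\pi$ as well.

**LEMMA 3.1.** *Let $Q\subset\mathbb R^d$ be a closed ball, and let $h:B\to Q$ be essential over $\mathbb Z_p$. Let $\pi:\Gamma\to B$ be a continuous map of compact spaces whose fibres are acyclic below $q$. Let $m=p^a$, and suppose that $d\le mq$. If $s:\Gamma^{[m]}\to Q$ is continuous and invariant under permutations of the $m$ coordinates, then $s(\gamma)=h(\pi(\gamma))$ for some $\gamma\in\Gamma^{[m]}$.*

*Proof.* If $m=1$, then $h\pi$ is essential by Theorem 2.1, and Proposition 2.3(i) applies. So let $m>1$.

Let $\Delta$ be the standard simplex in $\mathbb R^m$. Form the quotient $J$ of $\Gamma^{[m]}\times\Delta$ in which $(\gamma,t)$ and $(\gamma',t)$ are identified if $\gamma_i=\gamma_i'$ whenever $t_i>0$. This relation is closed, so $J$ is compact and Hausdorff. The fibre of $J\to B$ over $b$ is the join of $m$ copies of $\pi^{-1}(b)$. It is therefore acyclic below $mq+m-1$.

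Identify $[m]$ with the group $G=(\mathbb Z_p)^a$. By translating indices, $G$ acts on $J$ and on
$$W=\Big\{w\in\mathbb R^m:\sum w_i=0\Big\}.$$
The representation $W$ has dimension $m-1$ and no nonzero fixed vector. Thus it is a sum of nontrivial one-dimensional representations, real if $p=2$ and complex if $p$ is odd. Its Euler class in $H^{m-1}(BG)$ is then a product of nonzero linear forms in the polynomial part of $H^*(BG)$, and so is nonzero.

Let $M$ be the join of $m+1$ copies of $G$. This is a finite $(m-1)$-connected free $G$-complex, so $H^{m-1}(BG)\to H^{m-1}(M/G)$ is injective. Hence the bundle $(M\times W)/G\to M/G$ has a nonzero Euler class $e\in H^{m-1}(M/G)$.

Now put $S=(J\times M)/G$, and consider the projection
$$\rho:S\longrightarrow B\times M/G.$$
Since $G$ acts freely on $M$, the fibres of $\rho$ are homeomorphic to those of $J\to B$. Let $\bar h:S\to Q$ be the map induced by $h$. Put $\alpha=\bar h^*\omega_Q\in H^d(S,\bar h^{-1}\partial Q)$, and let $\beta\in H^{m-1}(S)$ be the pullback of $e$. The class $h^*\omega_Q\times e$ is nonzero by the Künneth formula, and its degree is $d+m-1\le mq+m-1$. By Theorem 2.1,
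$$\alpha\smile\beta=\rho^*(h^*\omega_Q\times e)\ne0.$$

The equivariant map $J\to W$ given by $(\gamma,t)\mapsto t-(1/m,\dots,1/m)$ defines a section of the pulled-back bundle over $S$. Its zero set is
$$N=(\Gamma^{[m]}\times M)/G.$$
The Euler class $\beta$ therefore vanishes on every closed set disjoint from $N$. By Proposition 2.2, $\bar h|_N$ is essential. Being symmetric, $s$ induces a continuous map $N\to Q$. By Proposition 2.3(i), this map agrees with $\bar h$ at some point. □

For a continuum $A\subset\mathbb R^d$, $d\ge1$, define
$$c(A)=\bigcap_{w\in A}\frac{w+d\operatorname{co}(A)}{d+1}.$$

**LEMMA 3.2.** *The set $c(A)$ is a nonempty compact convex subset of $\operatorname{co}(A)$, and $c$ has closed graph with respect to the Hausdorff metric. If $k\ge d^2$, then every point of $c(A)$ is the mean of $k$ points of $A$.*

*Proof.* The sets being intersected are compact convex subsets of $\operatorname{co}(A)$. Those indexed by $w_0,\dots,w_d$ all contain $(w_0+\dots+w_d)/(d+1)$. Helly's theorem gives $c(A)\ne\emptyset$.

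Let $A_j\to A$, $z_j\in c(A_j)$ and $z_j\to z$. Every $w\in A$ is a limit of points $w_j\in A_j$, and $(d+1)z_j-w_j\in d\operatorname{co}(A_j)$. Hence $(d+1)z-w\in d\operatorname{co}(A)$, so $z\in c(A)$.

For the last assertion, translate so that the given point of $c(A)$ is $0$. Then $0\in\operatorname{co}(A)$ and $-A\subset d\operatorname{co}(A)$. We may assume that the linear span of $A$ has dimension $r\ge1$. Let $U$ be the open $\varepsilon$-neighborhood of $A$ in this span; it is connected. For every linear function $\lambda$ on the span,
$$\sup_U\lambda=\max_A\lambda+\varepsilon\|\lambda\|\le d\max_A(-\lambda)+\varepsilon\|\lambda\|\le d\sup_U(-\lambda).$$
Since $(r-1)(d+1)\le d^2-1<k$, Theorem 2.5 gives $k$ points of $U$ with sum zero. Let $\varepsilon\to0$ and use compactness. □

*Proof of Theorem 3.2.* We may assume that $\dim K\ge1$ and, by Brouwer's theorem, that $Y\ne\{0\}$. Identify the affine hull of $K$ with a Euclidean space. Choose in it a closed ball $P$ with $K\subset\operatorname{Int}P$, and a retraction $r:P\to K$.

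Suppose first that (A) holds with $\dim K\le mq$. Apply Lemma 3.1 with $B=Q=P$, with $h$ the identity, and with $\Gamma=\{(b,y):b\in P,\ y\in T(r(b))\}$. Take
$$s(b,y_1,\dots,y_m)=g\Big(r(b),\frac{y_1+\dots+y_m}{m}\Big),$$
which is defined by (1). At a coincidence point we have $b=s(b,y_1,\dots,y_m)\in K$. Then $r(b)=b$, and the conclusion follows.

In the remaining cases $Y=\mathbb R^d$, where $d\le mq$ under (A) and $d^2\le k$ under (B). Choose a closed ball $Q\supset T(K)$. By Tietze's theorem and the nearest point retraction onto $K$, extend $g$ to a continuous map $P\times Q\to K$. Put
$$B=\{(x,a)\in P\times Q:x=g(x,a)\}\subset K\times Q.$$
By Proposition 2.3(ii), the map $h(x,a)=a$ is essential on $B$. It suffices to find $(x,a)\in B$ with $a\in T_k(x)$.

Under (A), apply Lemma 3.1 to $\Gamma=\{(x,a,y):(x,a)\in B,\ y\in T(x)\}$ and $s=(y_1+\dots+y_m)/m$. This gives $(x,a)\in B$ with $a\in T_m(x)\subset T_k(x)$.

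Under (B), put
$$\Gamma_1=\{(x,a,A)\in B\times\mathcal C(Q):A\subset T(x)\},$$
$$\Gamma_2=\{(x,a,A,z)\in\Gamma_1\times Q:z\in c(A)\}.$$
These spaces are compact, because $T$ and $c$ have closed graphs. The fibres of $\Gamma_1\to B$ are the spaces $\mathcal C(T(x))$, and those of $\Gamma_2\to\Gamma_1$ are the sets $c(A)$. All are acyclic, by Theorem 2.4 and Lemma 3.2. Two applications of Theorem 2.1 show that $(x,a,A,z)\mapsto a$ is essential on $\Gamma_2$. By Proposition 2.3(i), some point of $\Gamma_2$ has $a=z$. By Lemma 3.2, $a$ is then the mean of $k$ points of $A\subset T(x)$. □

*Proof of Theorem 3.1.* For $L\subset K$, put
$$\mathcal S(L)=\{(x,y)\in\operatorname{Gr}(T_k):f(x,y,u)\notin-\operatorname{Int}C\text{ for all }u\in L\}.$$

Let $E\subset K$ be nonempty and finite, and let $P=\operatorname{co}(E)$. We first show that $\mathcal S(P)$ meets $\operatorname{Gr}(T_k|_P)$. If not, this compact graph is covered by its subsets
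$$O_u=\{(x,y):f(x,y,u)\in-\operatorname{Int}C\},\qquad u\in P,$$
which are relatively open by (ii). Choose a finite subcover $\{O_{u_j}\}$ and a subordinate partition of unity $\{\lambda_j\}$, and put $g=\sum_j\lambda_ju_j$. The restriction $T|_P$ still satisfies (A) or (B), so Theorem 3.2 gives a pair with $x=g(x,y)$. This contradicts (i).

The passage from polytopes to $K$ follows Chiang et al. (2004). We claim:

(∗) *Let $L\subset K$ be nonempty and convex, and let $L_0\subset L$ be compact. If $\mathcal S(\operatorname{co}(E))$ meets $\operatorname{Gr}(T_k|_{L_0})$ for every nonempty finite $E\subset L$, then so does $\mathcal S(L)$.*

Indeed, the sets $M_E=\mathcal S(\operatorname{co}(E))\cap\operatorname{Gr}(T_k|_{L_0})$ satisfy $M_{E\cup E'}\subset M_E\cap M_{E'}$. By compactness their closures have a common point $(x,y)$. For each $u\in L$, this point is the limit of a net in $M_{\{x,u\}}$. So (iii) gives $f(x,y,u)\notin-\operatorname{Int}C$, which proves (∗).

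For a nonempty finite $E\subset K$, the set $L=\operatorname{co}(K_1\cup E)$ is compact. By the first step and (∗) with $L_0=L$, there is a pair $(x,y)\in\mathcal S(L)$. By (iv), $x\in K_0$. Thus $\mathcal S(\operatorname{co}(E))$ meets $\operatorname{Gr}(T_k|_{K_0})$ for every $E$. Applying (∗) with $L=K$ and $L_0=K_0$ finishes the proof. □

In the next statement, the space $L(\mathbb R^n,\mathcal Z)$ of linear maps has the topology of pointwise convergence.

**COROLLARY 3.1.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and suppose that $k\nmid L_n$ or $k\ge n^2$.*

(i) *If $T:K\to2^K$ is upper semicontinuous with connected values, then $x\in T_k(x)$ for some $x\in K$.*

(ii) *If $T:K\to2^{L(\mathbb R^n,\mathcal Z)}$ is upper semicontinuous with connected values, then there are $\hat x\in K$ and $\hat y\in T_k(\hat x)$ with $\langle\hat y,u-\hat x\rangle\notin-\operatorname{Int}C$ for all $u\in K$.*

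*Proof.* For (i), take $g(x,y)=y$ in Theorem 3.2, using (2) or (B).

For (ii), choose a continuous linear functional $\lambda$ that is positive on $\operatorname{Int}C$. The mapping $\lambda T$ has connected values in $(\mathbb R^n)^*$, and $(\lambda T)_k=\lambda T_k$. Apply Theorem 3.1 to $\lambda T$ and the real trifunction $\langle y,u-x\rangle$. This gives $\hat x\in K$ and $\hat y\in T_k(\hat x)$ with $\lambda\langle\hat y,u-\hat x\rangle\ge0$ for all $u\in K$. □

## 4. The Exceptional Values of $k$

We now show that the arithmetic condition in (2) is necessary. The space $\mathcal Z$ and the cone $C$ are arbitrary but fixed.

**THEOREM 4.1.** *For integers $n\ge2$ and $k\ge1$, the following are equivalent.*

(a) *$k$ does not divide $L_n$.*

(b) *The problem $(f,T_k)$ has a strong solution whenever $K$ is a nonempty convex set with $\dim K\le n$, $T$ is upper semicontinuous with connected values in any space $Y$, and $f$ satisfies* (i)–(iv) *of Theorem 3.1.*

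(c) *The mapping $g\circ T_k$ has a fixed point whenever $K\subset\mathbb R^n$ is nonempty, compact and convex, $Y$ is finite-dimensional, $T:K\to2^Y$ is upper semicontinuous with connected values, and $g:Y\to K$ is continuous.*

To refute (c) when $k\mid L_n$, we use a mapping whose values are graphs inside an abelian group. Its $k$-fold sums fit into a complex of dimension $n$, where Hopf's theorem reduces the question to one cohomology class.

**The domain.** Let $\Sigma=\{s\in\mathbb R^n:s_i\ge0,\ \sum s_i=1\}$, and put
$$K=\Sigma\times[-1,1],\qquad K_-=\Sigma\times[-1,0],\qquad K_+=\Sigma\times[0,1].$$
We identify the affine hull of $K$ with $\mathbb R^n$. For $s\in\Sigma$ and $\emptyset\ne I\subset[n]$, let
$$I(s)=\{i:s_i=\max_js_j\},\qquad\sigma_I=\{(s,0):I\subset I(s)\}.$$
The ratios $s_j/\max_is_i$, $j\notin I$, identify $\sigma_I$ with a cube of dimension $n-|I|$. Its facets not contained in $\partial K$ are the $\sigma_{I\cup\{j\}}$, $j\notin I$. Thus $K$ has a regular cell structure in which $\partial K$ is a subcomplex and the remaining cells are $K_-$, $K_+$ and the $\sigma_I$.

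**The group.** Let
$$\Omega=\mathbb R^n/\Lambda,\qquad\Lambda=\Big\{z\in\mathbb Z^n:\sum z_i=0\Big\}.$$
The unit cubical grid of $\mathbb R^n$ induces a cell structure on $\Omega$. It has one cell $e(J,\ell)$ for each $J\subset[n]$ and $\ell\in\mathbb Z$. This cell is the image of $z+[0,1]^J$ for any $z\in\mathbb Z^n$ with $\sum z_i=\ell$. The vertices are $v_\ell=e(\emptyset,\ell)$, and
$$\partial e(J,\ell)=\sum_{j\in J}\pm\big(e(J\setminus\{j\},\ell+1)-e(J\setminus\{j\},\ell)\big),\tag{3}$$
with signs independent of $\ell$.

For $I\ne\emptyset$, let $\Theta_I=\bigcup_{i\in I}e(\{i\},0)$. This is a connected graph, consisting of $|I|$ arcs from $v_0$ to $v_1$. Define $F:K\to2^\Omega$ by
$$F(s,\tau)=\begin{cases}\{v_0\},&\tau<0,\\ \Theta_{I(s)},&\tau=0,\\ \{v_1\},&\tau>0.\end{cases}$$
Its graph is the union of the compact sets $K_-\times\{v_0\}$, $K_+\times\{v_1\}$ and $\sigma_{\{i\}}\times e(\{i\},0)$, $i\in[n]$. So $F$ is upper semicontinuous with connected values.

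**The complex of sums.** Let $\Omega_I$ be the union of the cells $e(J,\ell)$ with $J\subset I$ and $0\le\ell\le k-|J|$. It is a finite subcomplex of $\Omega$. Put
$$R=(K_-\times\{v_0\})\cup(K_+\times\{v_k\})\cup\bigcup_{I\ne\emptyset}(\sigma_I\times\Omega_I).$$
Let $\pi:R\to K$ be the projection, and let $R_0=\pi^{-1}(\partial K)$. Since $\dim\Omega_I\le|I|$, the pair $(R,R_0)$ is a finite CW pair of dimension $n$. Moreover,
$$(x,\theta_1+\dots+\theta_k)\in R\quad\text{whenever }\theta_1,\dots,\theta_k\in F(x).\tag{4}$$

For $x=(s,\tau)$ with $\tau\ne0$, (4) is clear. For $\tau=0$, assign each $\theta_j$ to an arc of $\Theta_{I(s)}$ containing it, and let $k_i$ be the number of points assigned to the $i$th arc. The sum has a representative $\xi\in\mathbb R^n$ with $0\le\xi_i\le k_i$. Let $J=\{i:\xi_i\notin\mathbb Z\}$ and $\ell=\sum\lfloor\xi_i\rfloor$. Then the sum lies in $e(J,\ell)$, where $J\subset I(s)$, $\ell\ge0$ and $\ell+|J|=\sum\lceil\xi_i\rceil\le k$. This proves (4).

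**LEMMA 4.1.** *If $k$ divides $L_n$, then there is a continuous map $r:R\to\partial K$ that agrees with $\pi$ on $R_0$.*

*Proof.* We compute in the cellular cohomology group $H=H^n(R,R_0;\mathbb Z)$. The $n$-cells outside $R_0$ are
$$K_-\times\{v_0\},\qquad K_+\times\{v_k\},\qquad\sigma_I\times e(I,\ell)\quad(I\ne\emptyset,\ 0\le\ell\le k-|I|).$$
Their dual cochains are cocycles, since $\dim R=n$. Denote the corresponding classes by $a_-$, $a_+$ and $a_I(\ell)$, and put $a_I(\ell)=0$ for all other $\ell\in\mathbb Z$.

The cochain dual to $K_+$ represents a generator of $H^n(K,\partial K;\mathbb Z)$, and $\pi^*$ sends this generator to $a_+$. By Theorem 2.6 and the naturality of $\delta$, it suffices to show that $a_+=0$.

For a finitely supported function $a:\mathbb Z\to H$, write $\nabla a(\ell)=a(\ell)-a(\ell-1)$. The coboundary of the cochain dual to an $(n-1)$-cell outside $R_0$ is zero in $H$. We use two families of such relations.

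First let $I=J\cup\{i\}$, where $J\ne\emptyset$ and $i\notin J$, and let $0\le\ell\le k-|J|$. The cell $\sigma_I\times e(J,\ell)$ is a facet of $\sigma_J\times e(J,\ell)$. It is also a facet of $\sigma_I\times e(I,\ell)$ and of $\sigma_I\times e(I,\ell-1)$, when these belong to $R$, and of no other $n$-cell. By (3),
$$a_J(\ell)=\pm\nabla a_I(\ell),\tag{5}$$
with a sign independent of $\ell$. For the remaining $\ell\in\mathbb Z$, both sides of (5) vanish.

Next consider $\sigma_{\{1\}}\times\{v_\ell\}$ for $0\le\ell\le k$. It is a facet of $\sigma_{\{1\}}\times e(\{1\},\ell)$ and of $\sigma_{\{1\}}\times e(\{1\},\ell-1)$, when these belong to $R$. The only other $n$-cells containing it are $K_-\times\{v_0\}$ if $\ell=0$, and $K_+\times\{v_k\}$ if $\ell=k$. Hence
$$\nabla a_{\{1\}}(\ell)=\begin{cases}\pm a_-,&\ell=0,\\ \pm a_+,&\ell=k,\\ 0,&\text{otherwise.}\end{cases}\tag{6}$$

Applying (5) along the chain $\{1\}\subset\{1,2\}\subset\dots\subset[n]$ gives $\nabla a_{\{1\}}=\pm\nabla^na_{[n]}$. Let $P$ be an integer-valued polynomial of degree less than $n$. Its $n$th difference is zero, so $n$ summations by parts give
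$$\sum_{\ell\in\mathbb Z}P(\ell)\,\nabla a_{\{1\}}(\ell)=0.$$
Take $P(\ell)=\binom{\ell}{j}$ with $1\le j\le n-1$. Since $P(0)=0$, (6) yields
$$\binom kj\,a_+=0\qquad(1\le j\le n-1).\tag{7}$$

Suppose that a prime $p$ divides all the coefficients in (7). Then $p\mid k$. Let $p^b$ be the largest power of $p$ dividing $k$. Since $k\mid L_n$, we have $p^b\le n-1$. But Lucas' congruence gives
$$\binom{k}{p^b}\equiv\frac{k}{p^b}\not\equiv0\pmod p,$$
a contradiction. So the coefficients in (7) have greatest common divisor $1$, and $a_+=0$. □

*Proof of Theorem 4.1.* Statement (a) implies (b) by (2) and Theorem 3.1.

Assume (b), and let $K$, $T$ and $g$ be as in (c). Fix $z_0\in\operatorname{Int}C$, take $D=Y$, and put
$$f(x,y,u)=\langle x-g(y),u-x\rangle\,z_0.$$
We have $tz_0\in-\operatorname{Int}C$ exactly when $t<0$. The trifunction $f$ is continuous, affine in $u$, and zero at $u=x$, so it satisfies (i)–(iv). At a strong solution, the choice $u=g(\hat y)$ gives $\hat x=g(\hat y)$. This proves (c).

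Finally, suppose that $k\mid L_n$. We show that (c) fails. Let $K$, $F$ and $r$ be as above, and choose an embedding $\iota$ of the planar graph $\Theta_{[n]}$ in $\mathbb C$. Put $Y=\mathbb R^n\times\mathbb C^k$ and
$$T(x)=\{(x,\iota(\theta),\iota(\theta)^2,\dots,\iota(\theta)^k):\theta\in F(x)\}.$$
Then $T$ is upper semicontinuous with connected values.

Averaging maps the compact space $\{(x,\theta_1,\dots,\theta_k):\theta_j\in F(x)\}$ onto $T_k(K)$, so it is a quotient map. By Newton's identities, the average determines $x$ and the unordered tuple $\theta_1,\dots,\theta_k$. It therefore determines $\theta_1+\dots+\theta_k\in\Omega$. By (4), we obtain a continuous map
$$\psi:T_k(K)\to R,\qquad\text{with }\pi(\psi(y))=x\text{ for }y\in T_k(x).$$
Let $\chi$ be a continuous self-map of the sphere $\partial K$ without fixed points. Extend $\chi\circ r\circ\psi$ to a continuous map $g:Y\to K$.

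Suppose that $x=g(y)$ with $y\in T_k(x)$. Then $x\in\partial K$, so $\psi(y)\in R_0$ and $r(\psi(y))=x$. Thus $x=\chi(x)$, which is impossible. □

The next two examples concern the scalar variational inequality, where $f(x,y,u)=\langle y,u-x\rangle$ and $K$ is the closed unit ball of $\mathbb R^n$.

**EXAMPLE 4.1.** Let $P\subset\mathbb R^n$ be a polytope with $0$ in its interior, and let $q\ge1$ be an integer. Let $T(x)$ be the $q$-skeleton of the face of $P$ on which $\langle x,\cdot\rangle$ is maximal; for $x=0$ this face is $P$. Then $T$ is upper semicontinuous, and its values are acyclic below $q$ for every prime.

For $x\ne0$, every $y\in T_k(x)$ has $\langle y,x\rangle>0$, so the inequality fails at $u=0$. Thus a strong solution exists exactly when $0$ is the mean of $k$ points of the $q$-skeleton of $P$. For prime powers $k$ and $n\le kq$, Theorem 3.1 therefore gives the theorem of Dobbins (2015).

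Now take $P=[0,1]^n-(1/(2k),\dots,1/(2k))$. A sum of $k$ points of the $q$-skeleton of $[0,1]^n$ has at most $kq$ noninteger coordinates. So there is no strong solution if $n>kq$. Hence the dimension bound in (A) is sharp for every finite $q$ when $k$ is a prime power.

**EXAMPLE 4.2.** Connectedness cannot be omitted. Let $n=1$, and put $T(x)=\{-1\}$ for $x<0$, $T(x)=\{\sqrt2\}$ for $x>0$, and $T(0)=\{-1,\sqrt2\}$. Then $0$ is a weak solution. A strong solution of $(f,T_k)$ would require $0\in T_k(0)$, which fails for every $k$.

**REMARK 4.1.** The trifunction in the counterexample of Theorem 4.1 depends nonlinearly on $y$. For variational inequalities in $\mathbb R^n$ with connected values, Example 4.1 excludes $k<n$, and Corollary 3.1 covers every other $k$ except the divisors of $L_n$ with $n\le k<n^2$. We do not decide those cases; the first is $n=4$, $k=6$.

## 5. Replica Economies

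Consider an exchange economy with $n+1$ goods, $n\ge1$, and finitely many types of consumers. Type $i$ has an endowment $e_i$ with positive coordinates. Its utility $U_i:\mathbb R^{n+1}_+\to\mathbb R$ is continuous and strictly increasing in each coordinate. No convexity of preferences is assumed.

Let $\Pi$ be the set of strictly positive price vectors whose coordinates sum to $1$. For $x\in\Pi$, the demand set $\Phi_i(x)$ consists of the maximizers of $U_i$ on $\{c\ge0:\langle x,c\rangle\le\langle x,e_i\rangle\}$. The *$k$-replica* of the economy has $k$ consumers of each type.

**THEOREM 5.1.** *Suppose that $\Phi_i(x)$ is connected for every $i$ and every $x\in\Pi$. If $k\nmid L_n$ or $k\ge n^2$, then the $k$-replica has an exact competitive equilibrium. That is, there are $x\in\Pi$ and bundles $c_{ij}\in\Phi_i(x)$, $1\le j\le k$, with*
$$\sum_{i,j}c_{ij}=k\sum_ie_i.$$

*Proof.* The excess supply $T(x)=\sum_i(e_i-\Phi_i(x))$ has connected values, and it is upper semicontinuous on $\Pi$ by Berge's maximum theorem. Since utilities are strictly increasing, $\langle y,x\rangle=0$ for $y\in T(x)$.

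For small $\varepsilon>0$, let $K_\varepsilon$ be the $n$-dimensional simplex of prices whose coordinates are all at least $\varepsilon$. Regard the elements of $T(x)$ as linear functions on the subspace parallel to $K_\varepsilon$. Corollary 3.1(ii), with $\mathcal Z=\mathbb R$, gives $x^\varepsilon\in K_\varepsilon$ and $c^\varepsilon_{ij}\in\Phi_i(x^\varepsilon)$ such that
$$y^\varepsilon=\sum_ie_i-\frac1k\sum_{i,j}c_{ij}^\varepsilon\quad\text{satisfies}\quad\langle y^\varepsilon,u\rangle\ge0\ \text{ for all }u\in K_\varepsilon.$$
Taking for $u$ the uniform price vector shows that the bundles are bounded independently of $\varepsilon$. Along a sequence $\varepsilon\to0$ we obtain limits $x$, $c_{ij}$ and $y$, with $y\ge0$, $\langle y,x\rangle=0$ and $\langle x,c_{ij}\rangle=\langle x,e_i\rangle>0$.

Let $c$ be affordable for type $i$ at the prices $x$, and let $0<t<1$. Then $tc$ is affordable at $x^\varepsilon$ for small $\varepsilon$ in the sequence, so $U_i(c_{ij})\ge U_i(tc)$. Letting $t\to1$ shows that $c_{ij}$ is optimal at $x$. Strict monotonicity now forces $x\in\Pi$, and hence $y=0$. □

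The sufficient sizes $k$ depend only on the number of goods. They do not depend on the number of types or on how far the preferences are from convex.

**EXAMPLE 5.1.** The hypothesis of Theorem 5.1 allows demand sets that are not acyclic. Let $n\ge2$, and let $x_0$ be the uniform vector in $\Pi$. For $c\ne0$, put $s=\sum_lc_l$ and $w=c/s-x_0$. Define $U(0)=0$ and
$$U(c)=s\,\varphi(w),\qquad\varphi(w)=1-\eta(|w|-\rho)^2.$$
For small $\rho,\eta>0$, this utility is continuous and strictly increasing. Demand at $x$ corresponds to the maximizers of $\varphi(w)/\langle x,x_0+w\rangle$.

At $x=x_0$, the maximizers form the $(n-1)$-sphere $|w|=\rho$. At $x\ne x_0$, replace $\varphi$ by its concave majorant $1-\eta\max(|w|-\rho,0)^2$. The new quotient is quasiconcave and has no maximizer with $|w|<\rho$. So the two quotients have the same convex set of maximizers.

Thus all demand sets are connected. A single consumer with endowment $x_0$ never demands that endowment, so the unreplicated economy has no equilibrium. Theorem 5.1 gives one for the stated replicas, and continues to do so when any further types satisfying its hypotheses are added.
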